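# Feedback Stabilization of Invariant Subspaces of Quantum Trajectories without Identifiability: a log\* Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feedback stabilization of a minimal invariant subspace of a discrete-time quantum trajectory when another invariant subspace produces the same measurement statistics. We assume perfect detection, invertible Kraus operators, no transient part, and an initial state of full rank. If every control action disturbs the target to first order, the error accumulated up to time $n$ is at least of order $\log^* n$ for every feedback, so exponential stabilization is impossible. Under a controllability assumption, we construct a randomized feedback that attains this order and has mean error $O(1/n)$. Both assumptions hold for informative quantum non-demolition measurements with a generic control Hamiltonian and a small enough control amplitude.

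## 1. Introduction

A quantum system that is repeatedly and indirectly measured follows a random evolution called a quantum trajectory. The outcomes can be used in real time to choose control actions and drive the system towards a target. The best understood case is that of quantum non-demolition (QND) measurements. There the uncontrolled trajectory selects a pointer state at random [3], and feedback makes the choice deterministic [2, 20].

For more general measurements, pointer states are replaced by minimal invariant subspaces [4]. Amini, Bompais and Pellegrini [1] proved that one of these subspaces is selected exponentially fast, and that a feedback can stabilize a prescribed one exponentially fast. Both results assume *identifiability*: different subspaces generate different laws for the outcomes. They observe that selection fails without this assumption. What is selected is then a whole sector of indistinguishable subspaces, as shown by Benoist, Greggio and Pellegrini [6].

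That observation does not settle the controlled problem, because the control can break the symmetry between two indistinguishable subspaces. The situation arises as soon as the measured observable is degenerate, for instance when a Bell state is prepared with a parity measurement. In continuous time, and with several control Hamiltonians, asymptotic stabilization of such targets is studied by Mirrahimi and van Handel [17] and by Liang, Amini and Mason [14]. The exponential result of [14] uses an additional measurement that removes the degeneracy.

This article asks what the loss of identifiability costs a controller. We work in the model of [1], with invertible Kraus operators and an initial state of full rank. We use the same error as [1], namely the square root $\mathcal V(\rho)$ of the population outside the target. Two assumptions are made on the control: it disturbs the target to first order, and together with the measurement it generates all invertible operators up to scalars. We prove that exponential stabilization is then possible if and only if the target is distinguishable from every other minimal invariant subspace. When it is not,

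$$\inf_{\text{feedback}}\ \sum_{t=0}^{n}\mathbb E[\mathcal V(\rho_t)]\ \asymp\ \log^* n .$$

Here $\log^* n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$. In particular the mean error is never summable, although a randomized feedback makes it $O(1/n)$. The lower bound also holds almost surely, and the subspaces may have any dimension.

The function $\log^*$ appears for the following reason. Removing population from a subspace that imitates the target requires an excursion away from the target, which has a cost of order one. By time $t$ this population can be made exponentially small in $t$, but no smaller. The next excursion can therefore be postponed until a time exponential in $t$, but no longer.

Our lower bound rests on showing that certain dark subspaces persist under small adaptive controls. Dark subspaces were introduced by Maassen and Kümmerer [16], and we use the martingale and determinant methods developed for uncontrolled trajectories in [5, 7, 8]. The feedback removes one eigenvalue of the state at a time, in the spirit of algorithmic cooling [9]. Cumulative errors have been studied in the different problem of learning an unknown state from fresh copies, where polylogarithmic bounds are known [15]. We know of no earlier determination of the optimal order for stabilizing a non-identifiable target.

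Section 2 describes the model and constructs the dark subspaces. Section 3 proves the lower bound, and Section 4 constructs the feedback. Section 5 verifies the assumptions for QND measurements.

## 2. Controlled quantum trajectories and twin subspaces

Let $\mathcal H=\mathbb C^d$, and let $V_i$, $i\in\mathcal O$, be finitely many Kraus operators with $\sum_iV_i^\dagger V_i=\mathrm{Id}$. For a word $I=(i_1,\dots,i_n)$, put $V_I=V_{i_n}\cdots V_{i_1}$. Without control, the outcomes obtained from a state $\rho$ have law $\mathbb P_\rho(I)=\operatorname{tr}(V_I\rho V_I^\dagger)$. We write $\pi_F$ for the orthogonal projector on a subspace $F$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms.

Two hypotheses are in force throughout. First, as in [1], the channel $\Phi(X)=\sum_iV_iXV_i^\dagger$ has no transient part. We fix an orthogonal decomposition

$$\mathcal H=\bigoplus_{\alpha=1}^{\ell}\mathcal H_\alpha,\qquad \ell\ge2,$$

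into minimal invariant subspaces. Each $\mathcal H_\alpha$ carries a unique invariant state $\rho_\infty^{(\alpha)}$, whose support is $\mathcal H_\alpha$. The projector $M_\alpha$ on $\mathcal H_\alpha$ commutes with every $V_i$. Second, the Kraus operators are invertible. We fix $\theta\in(0,1)$ such that $V_i^\dagger V_i\ge\theta\,\mathrm{Id}$ for all $i$.

The target is $\mathcal H_{\bar\alpha}$. We set

$$P=M_{\bar\alpha},\qquad Q=\mathrm{Id}-P,\qquad \mathcal V(\rho)=\sqrt{\operatorname{tr}(Q\rho)} .$$

**Definition 2.1.** A subspace $\mathcal H_\beta$ with $\beta\ne\bar\alpha$ is a *twin* of the target if $\mathbb P_{\rho_\infty^{(\beta)}}=\mathbb P_{\rho_\infty^{(\bar\alpha)}}$.

For the other subspaces we use the exponential selection theorem of [1, Section 3], applied to $\mathcal H_{\bar\alpha}\oplus\mathcal H_\beta$.

**Theorem 2.2 ([1]).** *If $\beta\neq\bar\alpha$ and $\mathcal H_\beta$ is not a twin, there are $C,\gamma>0$ such that*

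$$\sum_{I\in\mathcal O^n}\sqrt{\mathbb P_\rho(I)\,\mathbb P_\sigma(I)}\le Ce^{-\gamma n}$$

*for all $n$ and all states $\rho$ and $\sigma$ supported in $\mathcal H_{\bar\alpha}$ and $\mathcal H_\beta$ respectively.*

After each measurement the controller applies $U(u)=e^{-\mathrm iuH}$, where $H$ is Hermitian and $|u|\le\bar u$. A *feedback* is any rule that chooses $u_n$ as a function of $i_1,\dots,i_n$ and of a random seed drawn beforehand. The rule may depend on $\rho_0$. It is *deterministic* if it uses no seed. Given the seed, set

$$K_I=U(u_n)V_{i_n}\cdots U(u_1)V_{i_1}.$$

The word $I$ is observed with probability $\operatorname{tr}(K_I\rho_0K_I^\dagger)$, and $\rho_n$ is then the normalization of $K_I\rho_0K_I^\dagger$. We have $\sum_{I\in\mathcal O^n}K_I^\dagger K_I=\mathrm{Id}$. Moreover,

$$\operatorname{tr}(K_I\rho_0K_I^\dagger)\ge\theta^n,\qquad\text{and}\qquad \rho_0\ge\lambda\,\mathrm{Id}\ \Longrightarrow\ \rho_n\ge\lambda\theta^n\,\mathrm{Id}. \tag{2.1}$$

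The lower bound uses only the first of the following assumptions, and the upper bound only the second.

**Assumption (D).** There is $c_0>0$ such that $\|QU(u)x\|\ge c_0|u|\,\|x\|$ for all $x\in\mathcal H_{\bar\alpha}$ and $|u|\le\bar u$.

**Assumption (C).** Every invertible operator on $\mathcal H$ is a scalar multiple of a finite product of operators $U(u)V_i$, with $|u|\le\bar u$ and $i\in\mathcal O$.

The disturbance assumption (D) says that the controller cannot act on a twin without also moving the target. Since $QU(u)P=-\mathrm iuQHP+O(u^2)$, it holds whenever $QH$ is injective on $\mathcal H_{\bar\alpha}$ and $\bar u$ is small enough. The controllability assumption (C) is examined in Section 5.

For an invertible operator $A$ and a subspace $F$ of dimension $r$, define

$$\nu(A,F)=\det(X^\dagger A^\dagger AX)^{1/r},$$

where $X:\mathbb C^r\to\mathcal H$ is any isometry with range $F$. Multiplicativity of determinants and the arithmetic–geometric mean inequality give

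$$\nu(BA,F)=\nu(B,AF)\,\nu(A,F),\qquad \nu(A,F)\le\frac1r\operatorname{tr}(A\pi_FA^\dagger). \tag{2.2}$$

Equality holds in the second relation exactly when $A|_F$ is a multiple of an isometry.

A subspace $D$ is *dark* if every $V_I|_D$ is a multiple of an isometry [16]. All states supported in $D$ then generate the same law, denoted by $\mathbb P_D$. For an operator $Z$, define a random variable depending on the first $n$ outcomes $I$ by

$$Y_n(D,Z)=\frac{\|(\mathrm{Id}-\pi_{V_ID})V_IZ\|_2^2}{\mathbb P_D(I)} .$$

The next proposition turns the existence of a twin into a geometric statement.

**Proposition 2.3.** *Suppose that $\mathcal H_\beta$ is a twin. There are an integer $r$ and a nonempty compact set $\mathscr K$ of dark subspaces of dimension $r$ with the following properties.*

*(a) Each $D\in\mathscr K$ contains a unit vector of $\mathcal H_\beta$, and $V_iD\in\mathscr K$ for all $i$.*

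*(b) For every $D\in\mathscr K$ and every $Z$, we have $Y_n(D,Z)\to0$ $\mathbb P_D$-almost surely.*

*(c) For every state $\rho$ supported in $\mathcal H_{\bar\alpha}$ and every $\eta>0$, there are a word $J$ and a state $\sigma$ supported in an element of $\mathscr K$ such that $\|V_J\rho V_J^\dagger/\mathbb P_\rho(J)-\sigma\|_1<\eta$.*

*Proof.* We start from the martingale of [5]. Let $L_n=V_I/\|V_I\|_2$, where $I$ consists of the first $n$ outcomes, and let $G_n=L_n^\dagger L_n$. Under $\mathbb P_{\mathrm{Id}/d}$, the sequence $(G_n)$ is a bounded martingale. Let $G_\infty$ be its limit. The law $\mathbb P_\rho$ has density $d\operatorname{tr}(\rho G_\infty)$ with respect to $\mathbb P_{\mathrm{Id}/d}$, so

$$\operatorname{tr}(\rho G_\infty)>0\qquad\mathbb P_\rho\text{-almost surely}. \tag{2.3}$$

Orthogonality of the increments gives $\sum_n\mathbb E\|G_{n+m}-G_n\|_2^2<\infty$ for each $m$. Any word $J$ of length $m$ follows time $n$ with conditional probability at least $\theta^m$. Hence, almost surely,

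$$\frac{L_n^\dagger V_J^\dagger V_JL_n}{\|V_JL_n\|_2^2}-L_n^\dagger L_n\longrightarrow0\qquad\text{for all }J .$$

Every accumulation point $L$ of $(L_n)$ therefore has dark range. It also satisfies $L^\dagger L=G_\infty$ and commutes with all the $M_\alpha$.

Let $\mu=\mathbb P_{\rho_\infty^{(\bar\alpha)}}=\mathbb P_{\rho_\infty^{(\beta)}}$. This measure is shift invariant. It is ergodic (compare [13]), because $\operatorname{tr}\big(V_J\Phi^t(V_I\rho_\infty^{(\bar\alpha)}V_I^\dagger)V_J^\dagger\big)$ converges in Cesàro mean to $\mu(I)\mu(J)$. Since

$$G_\infty(i_1,i_2,\dots)\ \propto\ V_{i_1}^\dagger\, G_\infty(i_2,i_3,\dots)\,V_{i_1},$$

the rank of $G_\infty$ is shift invariant. It thus equals a constant $r$, $\mu$-almost surely.

Let $\mathscr K$ be the set of dark subspaces of dimension $r$ that meet both $\mathcal H_{\bar\alpha}$ and $\mathcal H_\beta$ nontrivially. It is compact and satisfies (a). Applying (2.3) to the two invariant states shows that, $\mu$-almost surely, $LM_{\bar\alpha}\ne0$ and $LM_\beta\ne0$. Thus the range of every accumulation point $L$ belongs to $\mathscr K$.

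If $\rho$ is supported in $\mathcal H_{\bar\alpha}$, it is bounded by a multiple of $\rho_\infty^{(\bar\alpha)}$, so $\mathbb P_\rho\ll\mu$. By (2.3), its uncontrolled trajectory almost surely accumulates at a state $L\rho L^\dagger/\operatorname{tr}(\rho G_\infty)$ with $\operatorname{ran}L\in\mathscr K$. This proves (c).

For (b), choose a unit vector $x\in D\cap\mathcal H_{\bar\alpha}$. Then $\mathbb P_D=\mathbb P_{|x\rangle\langle x|}\ll\mu$. Almost surely under $\mathbb P_D$, every accumulation point $L$ has rank $r$ and satisfies $Lx\ne0$. As $L|_D$ is a multiple of an isometry, $LD=\operatorname{ran}L$. Along the corresponding subsequence,

$$Y_n=\frac{\|(\mathrm{Id}-\pi_{L_nD})L_nZ\|_2^2}{\|L_nx\|^2}\longrightarrow\frac{\|(\mathrm{Id}-\pi_{LD})LZ\|_2^2}{\|Lx\|^2}=0 .$$

Every subsequence of $(L_n)$ has an accumulation point, so (b) follows. ∎

## 3. A lower bound for every feedback

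In this section the target has a twin, and $s\in(0,2)$ is fixed. Constants may depend on the model and on $s$, but never on the feedback. For a subspace $F$ of dimension $r$, put

$$\Delta(F)=\min_{D\in\mathscr K}\|\pi_F-\pi_D\|_2 .$$

We use $\Delta^s$ as a Lyapunov function. A deterministic feedback over $N$ steps is a finite array $\mathbf u$ of real numbers, with one entry for each nonempty word of length at most $N$. We write $|\mathbf u|$ for the largest absolute value of its entries.

**Lemma 3.1.** *There are $N\ge1$, $C>0$ and $\varepsilon_0\in(0,1/2]$ such that, whenever $\Delta(F)\le\varepsilon_0$ and $|\mathbf u|\le\varepsilon_0$,*

$$\sum_{I\in\mathcal O^N}\nu(K_I,F)\,\Delta(K_IF)^s\le\tfrac12\Delta(F)^s+C|\mathbf u|^s, \tag{3.1}$$

$$1-\sum_{I\in\mathcal O^N}\nu(K_I,F)\le C\big(\Delta(F)^s+|\mathbf u|^s\big). \tag{3.2}$$

*Proof.* For any subspace $D'$ and any operator $Z'$,

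$$\sum_i\|(\mathrm{Id}-\pi_{V_iD'})V_iZ'\|_2^2\le\sum_i\|V_i(\mathrm{Id}-\pi_{D'})Z'\|_2^2=\|(\mathrm{Id}-\pi_{D'})Z'\|_2^2 .$$

Thus $Y_n(D,Z)$ is a supermartingale under $\mathbb P_D$, and so is $Y_n^{s/2}$. Because $s<2$, the latter is uniformly integrable. By Proposition 2.3(b), $\mathbb E_D[Y_n^{s/2}]$ decreases to zero. These expectations are continuous on the compact set $\mathscr K\times\{\|Z\|_2=1\}$. Dini's theorem therefore gives $N$ such that

$$\mathbb E_D\big[Y_N(D,Z)^{s/2}\big]\le\tfrac1{16}\|Z\|_2^s\qquad\text{for all }D\in\mathscr K\text{ and all }Z. \tag{3.3}$$

Let $F$ be close to $\mathscr K$, and let $D$ be a nearest element. Write $F=(\mathrm{Id}+Z)D$ with $Z=(\mathrm{Id}-\pi_D)Z\pi_D$. Then $\pi_F=\pi_D+Z+Z^\dagger+O(\|Z\|_2^2)$, so

$$\Delta(F)=\sqrt2\,\|Z\|_2+O(\|Z\|_2^2).$$

To first order, $V_IF$ is the graph over $V_ID$ of the operator $(\mathrm{Id}-\pi_{V_ID})V_IZV_I^{-1}\pi_{V_ID}$. Since $D$ is dark, this operator has Hilbert–Schmidt norm $\sqrt{Y_N}$. As $V_ID\in\mathscr K$, we obtain, uniformly in $D$ and $I\in\mathcal O^N$,

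$$\Delta(V_IF)\le\sqrt{2Y_N}+O(\|Z\|_2^2),\qquad \nu(V_I,F)=\mathbb P_D(I)+O(\|Z\|_2).$$

For small $\varepsilon_0$, (3.3) now yields $\sum_I\nu(V_I,F)\Delta(V_IF)^s\le\frac18\Delta(F)^s$.

Since $K_I=V_I+O(|\mathbf u|)$, after decreasing $\varepsilon_0$ we have $\nu(K_I,F)\le2\nu(V_I,F)$ and $\Delta(K_IF)^s\le2\Delta(V_IF)^s+C|\mathbf u|^s$. This proves (3.1).

Finally, $(F,\mathbf u)\mapsto\sum_I\nu(K_I,F)$ is smooth. By (2.2) it is at most $1$, and it equals $1$ on $\mathscr K\times\{0\}$. Its differential vanishes there. The left side of (3.2) is therefore $O(\Delta(F)^2+|\mathbf u|^2)$. ∎

We next show that controls with a small total budget cannot empty the twin, however long they run.

**Lemma 3.2.** *There are $\delta_1,\eta,c_1>0$ with the following property. Suppose that a deterministic feedback satisfies $\sum_t|u_t|^s\le\delta_1$ along every sequence of outcomes. Suppose also that $\rho_0\ge\lambda\,\mathrm{Id}$, and that $\|\rho_0-\sigma\|_1\le\eta$ for a state $\sigma$ supported in some $D\in\mathscr K$. Then*

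$$\mathbb P\big[\mathcal V(\rho_{qN})^2<c_1\lambda\big]\le\tfrac14\qquad\text{for all }q\ge0 .$$

*Proof.* Take $\eta=1/(8r+12)$ and $\delta_1\le\varepsilon_0^s$. Let $\mathcal G_q$ be the set of words $I\in\mathcal O^{qN}$ such that $\Delta(K_JD)\le\varepsilon_0$ for every prefix $J$ of length $0,N,\dots,qN$. Let $\mathbf u^I$ be the feedback used during the $N$ steps after $I$. Set $y_0=0$ and

$$m_q=\sum_{I\in\mathcal G_q}\nu(K_I,D),\qquad b_q=\sum_{I\in\mathcal G_q}\nu(K_I,D)\,|\mathbf u^I|^s,$$

$$y_{q+1}=\sum_{I\in\mathcal G_q\times\mathcal O^N}\nu(K_I,D)\,\Delta(K_ID)^s .$$

Lemma 3.1 and (2.2) give

$$y_{q+1}\le\tfrac12y_q+Cb_q,\qquad m_q-m_{q+1}\le C(y_q+b_q)+\varepsilon_0^{-s}y_{q+1}.$$

The last term accounts for the words of $\mathcal G_q\times\mathcal O^N$ that are not in $\mathcal G_{q+1}$.

By (2.2), $\nu(K_I,D)$ is at most the probability of $I$ for the initial state $\pi_D/r$. By (2.1), each entry of $\mathbf u^I$ is used with conditional probability at least $\theta^N$. Therefore

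$$\sum_qb_q\le\theta^{-N}\,\mathbb E_{\pi_D/r}\Big[\sum_t|u_t|^s\Big]\le\theta^{-N}\delta_1 .$$

It follows that $\sum_qy_q=O(\delta_1)$. Since $m_0=1$, we can choose $\delta_1$ so that

$$m_q\ge1-\eta\qquad\text{for all }q. \tag{3.4}$$

Fix $q$. For $I\in\mathcal O^{qN}$, let $a_I=\operatorname{tr}(K_I\pi_DK_I^\dagger)/r$ and $p_I=\operatorname{tr}(K_I\rho_0K_I^\dagger)$. Both are probability distributions. From $\sigma\le\pi_D$ and $\|\rho_0-\sigma\|_1\le\eta$ we get $\sum_I(p_I-ra_I)_+\le\eta$. Call $I$ *good* if

$$I\in\mathcal G_q,\qquad \nu(K_I,D)\ge a_I/2,\qquad p_I\le2ra_I .$$

By (2.2) and (3.4), the words violating one of the first two conditions have $a$-mass at most $2\eta$, and hence $p$-mass at most $(2r+1)\eta$. Those violating the third have $p$-mass at most $2\eta$. A good word is thus observed with probability at least $1-(2r+3)\eta=3/4$.

For a good word, the $r$ nonzero eigenvalues of $K_I\pi_DK_I^\dagger$ are at most $ra_I$, and their product is at least $(a_I/2)^r$. Each of them is therefore at least $(2r)^{-r}ra_I\ge(2r)^{-r}p_I/2$. Since $\rho_0\ge\lambda\pi_D$,

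$$\rho_{qN}\ge\tfrac12\lambda(2r)^{-r}\pi_{K_ID}.$$

Proposition 2.3(a) and $\Delta(K_ID)\le1/2$ imply $\operatorname{tr}(Q\pi_{K_ID})\ge1/2$. The lemma follows with $c_1=(2r)^{-r}/4$. ∎

Assumption (D) allows us to remove the restriction on the controls.

**Lemma 3.3.** *Suppose that (D) holds. There are $\delta,C_1>0$ such that, for every feedback, every $\rho_0\ge\lambda\,\mathrm{Id}$ with $\lambda>0$, and every $n\ge C_1/\lambda$,*

$$\mathbb P\Big[\sum_{t=0}^n\mathcal V(\rho_t)^s>\delta\Big]\ge\delta .$$

*Proof.* By conditioning on the seed, we may assume that the feedback is deterministic. Let $R$ be the square root of the state between the $t$-th measurement and the $t$-th control. Since $Q$ commutes with the Kraus operators, $\|QR\|_2\le\theta^{-1/2}\mathcal V(\rho_{t-1})$. By (D),

$$\mathcal V(\rho_t)=\|QU(u_t)R\|_2\ge c_0|u_t|\,(1-\|QR\|_2)-\|QR\|_2 .$$

As $c_0|u_t|\le1$, this gives

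$$c_0|u_t|\le\mathcal V(\rho_t)+2\theta^{-1/2}\mathcal V(\rho_{t-1}).$$

On the event $A=\{\sum_{t=0}^n\mathcal V(\rho_t)^s\le\delta\}$ we therefore have $\sum_{t\le n}|u_t|^s\le C_2\delta$, for a constant $C_2$.

Modify the feedback by switching it off permanently at the first step where $\sum_t|u_t|^s$ would exceed $C_2\delta$. The words in $A$ are unaffected, so $\mathbb P[A]$ does not decrease. We may thus assume that $\sum_t|u_t|^s\le C_2\delta\le\delta_1$ along every sequence of outcomes. We may also assume $\mathcal V(\rho_0)^s\le\delta$, since otherwise $A$ is empty.

Apply Proposition 2.3(c) with the $\eta$ of Lemma 3.2. The word that works for a state $\rho$ also works for nearby states and sufficiently small controls. By compactness of $\{\mathcal V=0\}$, finitely many words suffice. Let $m_0$ be their maximal length. For $\delta$ small enough, there is then a word $J$ of length $m\le m_0$ after which $\rho_m$ is within $\eta$ of a state supported in an element of $\mathscr K$. By (2.1), $J$ has probability at least $\theta^{m_0}$, and $\rho_m\ge\lambda\theta^{m_0}\mathrm{Id}$.

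Condition on $J$ and apply Lemma 3.2. By Markov's inequality, with probability at least $1/2$, at least half of the times $t=m+qN\le n$ satisfy

$$\mathcal V(\rho_t)^s\ge\mathcal V(\rho_t)^2\ge c_1\theta^{m_0}\lambda .$$

These times contribute at least $c_1\theta^{m_0}\lambda(n-m_0)/(2N)$, which exceeds $1$ if $C_1$ is large. Hence $\mathbb P[A^c]\ge\theta^{m_0}/2$, and it remains to take $\delta\le\theta^{m_0}/2$. ∎

We can now state the main result of this section.

**Theorem 3.4.** *Suppose that the target has a twin, that (D) holds, and that $\rho_0$ has full rank. For each $s\in(0,2)$ there is $c>0$ such that every feedback satisfies*

$$\sum_{t=0}^n\mathbb E[\mathcal V(\rho_t)^s]\ge c\log^*n\quad\text{for all }n\ge2,$$

*and*

$$\liminf_{n\to\infty}\frac1{\log^*n}\sum_{t=0}^n\mathcal V(\rho_t)^s\ge c\quad\text{almost surely.}$$

*Proof.* Let $\lambda>0$ be the smallest eigenvalue of $\rho_0$. Define

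$$t_0=0,\qquad t_{j+1}=t_j+\lceil C_1\lambda^{-1}\theta^{-t_j}\rceil+1 .$$

By (2.1) and Lemma 3.3, conditionally on the seed and the past, the interval $[t_j,t_{j+1})$ contributes more than $\delta$ with probability at least $\delta$.

For a large constant $B$, the numbers $x_j=B(t_j+B)$ satisfy $x_{j+1}\le e^{x_j}$. Hence $[0,n]$ contains at least $\log^*n-O(1)$ of these intervals. Together with $\mathcal V(\rho_0)>0$, this gives the first bound. The second follows from the strong law of large numbers for bounded martingale differences. ∎

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, every feedback satisfies $\sum_n\mathbb E[\mathcal V(\rho_n)]=\infty$, and $\mathcal V(\rho_n)$ decays exponentially with probability zero. No feedback achieves $\mathbb E[1-\operatorname{tr}(P\rho_n)]=O(n^{-1-\varepsilon})$ with $\varepsilon>0$.*

*Proof.* The first two statements follow from the case $s=1$. For the last one, Jensen's inequality would make $\mathbb E[\mathcal V(\rho_n)^s]$ summable for $2/(1+\varepsilon)<s<2$. ∎

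## 4. Feedback stabilization at the optimal order

We now show that the order $\log^*n$ is attained.

**Theorem 4.1.** *Suppose that (C) holds, and let $\rho_0$ be any state. There are $C,\gamma>0$ and constants $C_s$ such that the following statements hold.*

*(i) There is a randomized feedback such that, for all $s\in(0,2]$ and $n\ge2$,*

$$\sum_{t=0}^n\mathbb E[\mathcal V(\rho_t)^s]\le C_s\log^*n,\qquad \mathbb E[\mathcal V(\rho_n)^s]\le\frac{C_s}n .$$

*The first bound is also achieved by a deterministic feedback.*

*(ii) For each $n$ there is a feedback, depending on $n$, such that $\mathbb E[\mathcal V(\rho_n)]\le Ce^{-\gamma n}$.*

*(iii) If the target has no twin, a single feedback satisfies $\mathbb E[\mathcal V(\rho_n)]\le Ce^{-\gamma n}$ for all $n$.*

Part (iii) is a variant of the stabilization theorem of [1], included to complete the alternative below. Part (ii) shows that a twin does not prevent exponential accuracy at a deadline known in advance. It only prevents such accuracy at all times. Theorems 3.4 and 4.1 together answer our question.

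**Corollary 4.2.** *Suppose that (C) and (D) hold and that $\rho_0$ has full rank. The target can be stabilized exponentially in mean if and only if it has no twin. If it has a twin, then for every $s\in(0,2)$,*

$$\inf_{\text{feedback}}\ \sum_{t=0}^n\mathbb E[\mathcal V(\rho_t)^s]\asymp\log^*n .$$

### 4.1. Technical lemmas

We assume (C) for the rest of this section. The constants $C,\gamma>0$ may change from line to line. We first find a subspace on which the measurement removes one dimension.

**Lemma 4.3.** *There are $k\ge1$ and subspaces $E'\subset E$, of dimensions $k$ and $k+1$, such that $E'\subset\mathcal H_{\bar\alpha}$ and*

$$\sum_{I\in\mathcal O^n}\nu(V_I,E)\le Ce^{-\gamma n}\qquad\text{for all }n .$$

*Proof.* Suppose first that some $\mathcal H_\beta$, $\beta\ne\bar\alpha$, is not a twin. Take unit vectors $x\in\mathcal H_{\bar\alpha}$ and $y\in\mathcal H_\beta$, and set $E'=\mathbb Cx$ and $E=\mathbb Cx\oplus\mathbb Cy$. Then $\nu(V_I,E)=\|V_Ix\|\,\|V_Iy\|$, and Theorem 2.2 applies.

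Suppose next that some $V_i^\dagger V_i$ is not scalar on $\mathcal H_{\bar\alpha}$. Take $E=\mathcal H_{\bar\alpha}$ and any hyperplane $E'$ of $E$. By (2.2), the sum equals $\big(\sum_i\nu(V_i,E)\big)^n$, and $\sum_i\nu(V_i,E)<1$.

It remains to exclude the case where $V_i^\dagger V_iP=p_iP$ for all $i$ and all the other subspaces are twins. In that case, let $W_i=V_i/\sqrt{p_i}$. The full-rank state $\rho_*=\ell^{-1}\sum_\alpha\rho_\infty^{(\alpha)}$ satisfies $\operatorname{tr}(W_I\rho_*W_I^\dagger)=1$ for every word $I$.

The map $X\mapsto W_iXW_i^\dagger$ sends the affine hull of the matrices $W_I\rho_*W_I^\dagger$ injectively into itself, hence onto itself. Thus $W_i^n\rho_*(W_i^n)^\dagger$ has trace one for all $n\in\mathbb Z$. The positive and negative powers of $W_i$ are therefore bounded, so $|\det W_i|=1$. This gives $\sum_i\nu(V_i,\mathcal H)=\sum_ip_i=1$. By the equality case in (2.2), every $V_i$ is a multiple of a unitary, which contradicts (C). ∎

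**Lemma 4.4.** *For any subspaces $F'\subset F$ of dimensions $k$ and $k+1$, there are a deterministic feedback and a stopping time $\tau$ such that $K_IF'=E'$ and $K_IF=E$ at time $\tau$, and the control vanishes afterwards. Moreover $\mathbb P[\tau>n]\le Ce^{-\gamma n}$, uniformly in $F'$, $F$ and the initial state.*

*Proof.* Let $S_m\subset PGL(\mathcal H)$ be the compact set of classes of products of at most $m$ factors $U(u)V_i$. By (C) and Baire's theorem, some $S_m$ has an interior point $h$. Writing $g=(gh^{-1})h$ shows that every $g$ is interior to some $S_{m'}$. By compactness, a single $S_m$ contains all unitaries. So any pair $F'\subset F$ is mapped to $E'\subset E$ by a product of length at most $m$.

Apply the controls of such a product. If the observed outcomes are those of the product, stop. Otherwise, start again with the current pair $K_IF'\subset K_IF$. By (2.1), each attempt succeeds with conditional probability at least $\theta^m$, whatever the state. ∎

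For $X\ge0$ and $0\le m\le d$, let $\Lambda_m(X)$ be the sum of the $d-m$ smallest eigenvalues of $X$. Equivalently, it is the minimum of $\operatorname{tr}(\pi X)$ over orthogonal projectors $\pi$ of rank $d-m$. It is homogeneous, monotone and superadditive. This gives Nielsen's inequality [18]:

$$\sum_{I\in\mathcal O^n}\Lambda_m(K_I\rho K_I^\dagger)=\sum_{I\in\mathcal O^n}\Lambda_m(\rho^{1/2}K_I^\dagger K_I\rho^{1/2})\le\Lambda_m(\rho). \tag{4.1}$$

Thus $\mathbb E[\Lambda_m(\rho_n)]$ is nonincreasing under every feedback.

A *phase* started from a state $\rho$ is the feedback of Lemma 4.4, where $F'$ and $F$ are spanned by the first $k$ and $k+1$ eigenvectors of $\rho$, in decreasing order of the eigenvalues.

**Lemma 4.5.** *During a phase started from $\rho$, for all $n\ge0$ and $k\le m<d$,*

$$\mathbb E[\mathcal V(\rho_n)^2]\le\Lambda_k(\rho)+Ce^{-\gamma n}, \tag{4.2}$$

$$\mathbb E[\Lambda_m(\rho_n)]\le\Lambda_{m+1}(\rho)+Ce^{-\gamma n}. \tag{4.3}$$

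*Proof.* The left side of (4.2) is $\sum_I\operatorname{tr}(QK_I\rho K_I^\dagger)$. The part of $\rho$ supported in $F'$ contributes only when $\tau>n$, and the remaining part has trace $\Lambda_k(\rho)$. This proves (4.2).

For (4.3), split the spectral decomposition as $\rho=X_1+X_2+X_3$. Here $X_1$ contains the first $k+1$ eigenvalues, $X_2$ the next $m-k$, and $X_3$ the rest. Then $X_1\le\pi_F$ and $\operatorname{tr}X_3=\Lambda_{m+1}(\rho)$. Intersect a subspace that is optimal for $\Lambda_k(K_I\pi_FK_I^\dagger)$ with the kernel of $K_IX_2K_I^\dagger$. The intersection has dimension at least $d-m$, so

$$\Lambda_m(K_I\rho K_I^\dagger)\le\Lambda_k(K_I\pi_FK_I^\dagger)+\operatorname{tr}(K_IX_3K_I^\dagger).$$

The first term on the right is the smallest of $k+1$ nonzero eigenvalues whose geometric mean is $\nu(K_I,F)$. It therefore suffices to bound $\sum_I\nu(K_I,F)$.

By (2.2) and Lemma 4.4, applied to the initial state $\pi_F/(k+1)$, the words with $\tau>n/2$ contribute at most $Ce^{-\gamma n/2}$. Split any other word at time $\tau$ as $I=(I',I'')$. Then

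$$\nu(K_I,F)=\nu(K_{I'},F)\,\nu(V_{I''},E).$$

The sum of the second factor over $I''$ is at most $Ce^{-\gamma n/2}$ by Lemma 4.3. The sum of the first factor over the stopped words $I'$ is at most $1$ by (2.2). ∎

### 4.2. Proof of Theorem 4.1

A *cycle with parameter $T$* consists of $d$ consecutive phases of $T$ steps each. Each phase starts from the current state. If the cycle starts from $\rho$, then (4.1) and (4.2) give

$$\mathbb E[\mathcal V(\rho_{lT+t})^2]\le\Lambda_k(\rho)+Ce^{-\gamma t}\qquad(0\le l<d,\ 1\le t\le T). \tag{4.4}$$

Since $\Lambda_d=0$, (4.3) gives $\mathbb E[\Lambda_{d-l}(\rho_{lT})]\le lCe^{-\gamma T}$ for $l\le d-k$. As $d-k\le d-1$, the mean of $\Lambda_k$ is exponentially small before the last phase begins. Using (4.1) and (4.2) again, we obtain

$$\mathbb E[\Lambda_k(\rho_{dT})]\le dCe^{-\gamma T},\qquad \mathbb E[\mathcal V(\rho_{dT})^2]\le dCe^{-\gamma T}, \tag{4.5}$$

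whatever $\rho$ is. Both bounds persist while the control is off, by (4.1) and because $\mathcal V(\rho_n)^2$ is then a martingale.

**Proof of (ii).** Run one cycle with $T=\lfloor n/d\rfloor$, and then switch the control off.

**Proof of (i).** Let $T_{j+1}=\lceil e^{\sqrt{T_j}}\rceil$. Choose the integer $T_1$ so large that $T_{j+1}>(d+2)T_j$ and $T_{j+2}\ge e^{T_j}$ for all $j$. Let $\xi_j$ be independent and uniform on $\{T_j,\dots,2T_j-1\}$. The feedback starts a cycle with parameter $T_j$ at time $\xi_j$, and applies no control between cycles.

Put $\varepsilon_j=dCe^{-\gamma T_j}$, so that $\varepsilon_j^{s/2}\le C_s/T_{j+1}$. Let $j\ge2$ and $T_j\le n<T_{j+1}$, and condition on the seed $\xi$. By (4.4) and (4.5),

$$\mathbb E[\mathcal V(\rho_n)^2\mid\xi]\le\begin{cases}\varepsilon_{j-1}&\text{if }n\le\xi_j,\\ \varepsilon_{j-1}+Ce^{-\gamma t}&\text{if }n=\xi_j+lT_j+t,\ 0\le l<d,\ 1\le t\le T_j,\\ \varepsilon_j&\text{if }n>\xi_j+dT_j.\end{cases}$$

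Define $h_j(lT_j+t)=e^{-\gamma st/2}$ for these values of $l$ and $t$, and $h_j=0$ elsewhere. Then $\sum_th_j(t)\le C_s$. Jensen's inequality gives

$$\mathbb E[\mathcal V(\rho_n)^s\mid\xi]\le C_s\Big(\frac{\mathbf 1_{n\le(d+2)T_j}}{T_j}+\frac1{T_{j+1}}+h_j(n-\xi_j)\Big). \tag{4.6}$$

The sum of (4.6) over $T_j\le n<T_{j+1}$ is bounded uniformly in $j$ and $\xi$. The times before $T_2$ contribute a constant, and only $O(\log^*n)$ of the $T_j$ are at most $n$. This proves the cumulative bound for every fixed seed, and hence for a deterministic feedback.

Next, $\mathbb E[h_j(n-\xi_j)]$ is at most $C_s/T_j$, and it vanishes for $n>(d+2)T_j$. Each term of (4.6) therefore has mean $O(1/n)$.

**Proof of (iii).** We follow the Lyapunov strategy of [1]. Let $W(\rho)=\sqrt{\operatorname{tr}(P\rho)\operatorname{tr}(Q\rho)}$. Theorem 2.2 applies to every $\beta\ne\bar\alpha$. By subadditivity of the square root, $T$ uncontrolled steps therefore give $\mathbb E[W(\rho_T)]\le W(\rho)/2$ for all $\rho$, if $T$ is large. Since $\Lambda_k\le1-1/d$ on states, we may also assume by (4.2) that a phase of length $T$ gives $\mathbb E[\mathcal V(\rho_T)^2]\le1-1/(2d)$.

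At each multiple of $T$, run a phase of length $T$ if the current state satisfies $\operatorname{tr}(P\rho)<1/(4d)$. Otherwise apply no control for $T$ steps. Put $Z=\mathcal V+\varepsilon W$. In the first case,

$$\mathbb E[Z(\rho_T)]\le(1+\varepsilon)\sqrt{1-1/(2d)},\qquad Z(\rho)\ge\sqrt{1-1/(4d)} .$$

In the second case,

$$\mathbb E[Z(\rho_T)]\le Z(\rho)-\tfrac\varepsilon2W(\rho),\qquad W(\rho)\ge\frac{Z(\rho)}{2\sqrt d\,(1+\varepsilon)} .$$

For small $\varepsilon>0$, both cases give $\mathbb E[Z(\rho_T)]\le\kappa Z(\rho)$ with a fixed $\kappa<1$. At the intermediate times, $\mathbb E[\mathcal V(\rho_t)]\le2\mathcal V(\rho)$ in both cases. Iterating proves (iii). ∎

**Remark 4.6.** The rank hypothesis cannot simply be dropped from Theorem 3.4. If $\rho_0$ is pure, then $\Lambda_k(\rho_0)=0$, and a single phase gives exponential stabilization by (4.2).

## 5. Controllability for non-demolition measurements

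This section verifies (C) and (D) for a class of measurements that includes the QND case, in which all the $\mathcal H_\alpha$ have dimension one. We call a measurement *informative* if some $V_i^\dagger V_i$ is not a multiple of the identity.

**Theorem 5.1.** *Suppose that the measurement is informative and that each $V_i^\dagger V_i$ is scalar on each $\mathcal H_\alpha$. For every Hermitian $H$ outside a proper real algebraic set, (C) holds for all $\bar u>0$. If $\dim\mathcal H_{\bar\alpha}\le d/2$, this set can be chosen so that (D) also holds for all sufficiently small $\bar u$, depending on $H$.*

As an example, consider the weak parity measurement on two qubits,

$$V_\pm=\sqrt{(\mathrm{Id}\pm a\,\sigma_z\otimes\sigma_z)/2},\qquad0<a<1,$$

with a Bell state as the target. The other Bell state of the same parity is a twin. For almost every $H$, small $\bar u$ and full-rank $\rho_0$, the optimal cumulative error is therefore of order $\log^*n$.

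The proof uses a theorem of San Martin and Tonelli [19], following the strategy of dos Santos and San Martin [10]. The form below follows from [10, Theorem 2.4] by projecting the flag manifold onto a Grassmannian.

**Theorem 5.2 ([19]).** *Let $S$ be a proper subsemigroup of $PGL(d,\mathbb C)$ with nonempty interior. There are $k\in\{1,\dots,d-1\}$, a compact $S$-invariant set $\mathscr C$ of $k$-dimensional subspaces with nonempty interior, and a subspace $F_*$ of dimension $d-k$, such that $F\cap F_*=\{0\}$ for all $F\in\mathscr C$.*

*Proof of Theorem 5.1.* If $\dim\mathcal H_{\bar\alpha}\le d/2$, then $QH$ is injective on $\mathcal H_{\bar\alpha}$ for $H$ outside a proper algebraic set. This gives the statement on (D).

For (C), group the $\mathcal H_\alpha$ into sectors $\mathcal S_1,\dots,\mathcal S_q$, so that $V_i^\dagger V_i=p_a(i)$ on $\mathcal S_a$ and the probability vectors $p_a$ are distinct. We have $q\ge2$. Let $S\subset PGL(\mathcal H)$ be the semigroup generated by the $U(u)V_i$.

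**Step 1: the generic condition.** Let $\mathcal E$ be a sum of at least two sectors, and let $H_{\mathcal E}$ be the compression of $H$ to $\mathcal E$. Let $\mathfrak g_{\mathcal E}$ be the real Lie algebra of operators on $\mathcal E$ modulo scalars. Choose $i$ such that $A=\frac12\log(V_i^\dagger V_i)|_{\mathcal E}$ is not scalar. We require that the smallest real subspace $\mathfrak l\subset\mathfrak g_{\mathcal E}$ containing $\mathrm iH_{\mathcal E}$ and invariant under $\operatorname{ad}A$ and $\operatorname{ad}(\mathrm iH_{\mathcal E})$ be all of $\mathfrak g_{\mathcal E}$.

This is a polynomial rank condition, so it suffices to find one $H_{\mathcal E}$ that satisfies it. We separate root spaces, as in [12]. Choose an orthonormal basis in which $A$ has distinct diagonal entries and nonzero off-diagonal entries. A generic basis has these properties because $A$ is not scalar. Let $e_{ab}$ be the matrix units. Take $H_{\mathcal E}=\operatorname{diag}(h_a)$, with the numbers $|h_a-h_b|$, $a<b$, nonzero and distinct.

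Using polynomials in $\operatorname{ad}(\mathrm iH_{\mathcal E})^2$, we see that $\mathfrak l$ contains the diagonal component of each of its elements, and also each component in $\mathbb Ce_{ab}+\mathbb Ce_{ba}$. Taking these components of $[A,\mathrm iH_{\mathcal E}]$ and applying $\operatorname{ad}(\mathrm iH_{\mathcal E})$, we obtain $ze_{ab}+\bar ze_{ba}$ for all $z\in\mathbb C$. The commutator of $A$ with this matrix has the component $(A_{aa}-A_{bb})(ze_{ab}-\bar ze_{ba})$. Hence $ze_{ab}\in\mathfrak l$ for all $z$ and $a\ne b$. Finally, the diagonal component of $[A,ze_{ab}]$ is $zA_{ba}(e_{bb}-e_{aa})$. Thus $\mathfrak l=\mathfrak g_{\mathcal E}$.

Fix $H$ satisfying this condition for each of the finitely many $\mathcal E$. On $\mathcal E$, the operator $V_i$ is the product of $e^A$ and a unitary commuting with $A$. So $\operatorname{Ad}V_i$ is diagonalizable over $\mathbb C$, and $\operatorname{ad}A$ acts as $\log|\zeta|$ on its eigenspace for $\zeta$. A subspace invariant under $\operatorname{Ad}V_i$ is therefore invariant under $\operatorname{ad}A$. We conclude:

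> $(\star)$ A real subspace of $\mathfrak g_{\mathcal E}$ that contains $\mathrm iH_{\mathcal E}$, and is invariant under conjugation by all $V_i|_{\mathcal E}$ and $e^{-\mathrm itH_{\mathcal E}}$, equals $\mathfrak g_{\mathcal E}$.

**Step 2: $S$ has nonempty interior.** We use a maximal rank argument, as in [11]. For a fixed word, consider the map from $(u_1,\dots,u_n)\in(-\bar u,\bar u)^n$ to the class of $K_I$. Choose the word and the controls so that the range $\mathfrak w\subset\mathfrak g_{\mathcal H}$ of the right-translated differential has maximal dimension.

Appending a factor $g=U(u)V_i$ replaces $\mathfrak w$ by $g\mathfrak wg^{-1}+\mathbb R\,\mathrm iH$. By maximality and induction, $g^{-1}(\mathrm iH)g\in\mathfrak w$ for every nonempty product $g$ of such factors. The span of these elements is mapped into itself, hence onto itself, by conjugation with the inverse of any factor. It is therefore invariant under the group generated by the $V_i$ and the $U(u)$, and it contains $\mathrm iH$. By $(\star)$, $\mathfrak w=\mathfrak g_{\mathcal H}$. The map is thus a submersion at the chosen point.

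Suppose from now on that $S\ne PGL(\mathcal H)$, and take $k$, $\mathscr C$ and $F_*$ from Theorem 5.2.

**Step 3: a tie between sectors.** For $f$ in the convex hull of the $p_a$, let $A_f=\sum_if_i\log(V_i^\dagger V_i)$. On $\mathcal S_a$ this operator equals $w_a(f)=\sum_if_i\log p_a(i)$. Let $\mathcal E_0$ be the eigenspace of its $k$-th largest eigenvalue, counted with multiplicity. Let $\mathcal E_+$ and $\mathcal E_-$ be the sums of the eigenspaces of larger and smaller eigenvalues. We claim that, for some $f$, the space $\mathcal E_0$ contains at least two sectors and

$$1\le k_0:=k-\dim\mathcal E_+<\dim\mathcal E_0. \tag{5.1}$$

Otherwise, for each $f$, the function $\sum_an_aw_a(f)$ has a unique maximizer among integer vectors with $0\le n_a\le\dim\mathcal S_a$ and $\sum_an_a=k$. This maximizer is locally constant in $f$, hence constant. At $f=p_a$, Gibbs' inequality gives $w_a(f)>w_b(f)$ for all $b\ne a$. So $n_a=\min(k,\dim\mathcal S_a)$ for every $a$. The sum of these numbers exceeds $k$, since $q\ge2$ and $k<d$. This contradiction proves the claim, and we fix such an $f$.

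**Step 4: reduction to $\mathcal E_0$.** Let $\mathscr C_0$ be the compact set of $k_0$-dimensional subspaces $F\subset\mathcal E_0$ such that $\mathcal E_+\oplus F\in\mathscr C$. Let $\Gamma$ be the closed subgroup of $PGL(\mathcal E_0)$ that maps $\mathscr C_0$ onto itself.

By Dirichlet's approximation theorem, there are $t_n\to\infty$ and words $J_n$ in which each letter $i$ occurs $t_nf_i+o(1)$ times. Since all the $f_i$ are positive, we may prescribe the last letter of the $J_n$. We have $V_{J_n}^\dagger V_{J_n}=\exp(t_nA_f+o(1))$. After multiplying by scalars and passing to a subsequence, $V_{J_n}$ converges to a unitary $R$ on $\mathcal E_0$ and to zero on $\mathcal E_-$, while its inverse converges to zero on $\mathcal E_+$.

Let $\Omega$ be the open dense set of $k$-dimensional subspaces that project onto $\mathcal E_+$ and meet $\mathcal E_-$ trivially. For $F\in\Omega$, put

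$$\varphi(F)=\pi_{\mathcal E_0}\big(F\cap(\mathcal E_0\oplus\mathcal E_-)\big).$$

Such an $F$ is the direct sum of $F\cap(\mathcal E_0\oplus\mathcal E_-)$ and a graph over $\mathcal E_+$. Hence $V_{J_n}F\to\mathcal E_+\oplus R\varphi(F)$, and so $R\varphi(\mathscr C\cap\Omega)\subset\mathscr C_0$. In particular, $\mathscr C_0$ is nonempty and $R\mathscr C_0\subset\mathscr C_0$. An isometry of a compact metric space into itself is onto, so $R\in\Gamma$. Therefore

$$\varphi(\mathscr C\cap\Omega)\subset\mathscr C_0. \tag{5.2}$$

Each $V_i$ maps $\mathscr C_0$ into itself. If the $J_n$ are chosen to end with $i$, the same is true of $V_i^{-1}V_{J_n}$, and in the limit of $V_i^{-1}R$. Thus $V_i|_{\mathcal E_0}\in\Gamma$.

For small $u$, write $U=U(u)$ in blocks. The map $F\mapsto\varphi\big(U(\mathcal E_+\oplus F)\big)$ is induced by the Schur complement

$$U_{00}-U_{0+}U_{++}^{-1}U_{+0}=\mathrm{Id}-\mathrm iuH_{\mathcal E_0}+O(u^2).$$

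By (5.2), it maps $\mathscr C_0$ into itself. Taking its $n$-th power at $u=t/n$ and letting $n\to\infty$ shows that $e^{-\mathrm itH_{\mathcal E_0}}\in\Gamma$ for all real $t$.

**Conclusion.** Applying $(\star)$ to the Lie algebra of $\Gamma$ gives $\Gamma=PGL(\mathcal E_0)$. So $\mathscr C_0$ contains every $k_0$-dimensional subspace of $\mathcal E_0$. By (5.1), $F_*$ contains a nonzero vector of $\mathcal E_+\oplus\mathcal E_0$. This vector lies in $\mathcal E_+\oplus F$ for some $F\in\mathscr C_0$, which contradicts Theorem 5.2. Hence $S=PGL(\mathcal H)$. ∎

**Remark 5.3.** In these examples (C) survives small perturbations of $H$ and of the Kraus operators. Indeed, composing the submersion of Step 2 with a suitable product gives a submersion whose value is the identity. After a small perturbation, $S$ still contains a neighbourhood of the identity, and hence the whole connected group. Perturbing two identical blocks of dimension at least two in the same way therefore gives examples for Corollary 4.2 in which the $V_i^\dagger V_i$ are not scalar on the target.

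## 6. Conclusion

For invertible Kraus operators, no transient part and a full-rank initial state, and under (C) and (D), identifiability of the target is necessary and sufficient for exponential stabilization. Without it, stabilization in mean remains possible. The best polynomial exponent for the mean error is then one, and the optimal cumulative error is of order $\log^*n$.

Several questions remain open. Theorem 3.4 covers $\mathcal V^s$ for $s<2$, a restriction used for uniform integrability in Lemma 3.1. For the population $\mathcal V^2$ we obtain the optimal polynomial exponent, but we do not know whether its sum can be finite. The feedback of Theorem 4.1(i) converges in mean, and we make no claim that it converges almost surely. Finally, our proofs use perfect detection and discrete time. It would be interesting to determine the corresponding law for imperfect detection and for the diffusive models of [14, 17].
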